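# The Effective Dimension of Augmented Naive Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We compute the *effective dimension* of Bayesian networks in which a hidden class variable is a parent of every feature, and the features are joined by an arbitrary sparse directed acyclic graph. Suppose that, within a class, each conditional probability table has at most $Q$ entries, and that there are at least $Q^{15}$ features. We prove that the effective dimension is then the smaller of the standard and complete dimensions, for every number of classes. Far fewer features suffice for trees, Markov chains and grids. If no feature is adjacent to all others, we also decide generic identifiability for every number of classes but one.

## 1 INTRODUCTION

The effective dimension of a network with a hidden variable is at most the number of parameters (the *standard dimension*) and at most the dimension of the probability simplex (the *complete dimension*). A network is *defective* if it attains neither bound. In this paper we study *augmented naive Bayesian networks* (Friedman, Geiger and Goldszmidt 1997) with a hidden class variable. These are the mixtures of $r$ distributions that factor according to a common directed acyclic graph $G$. We show that if the in-degrees and the numbers of states are bounded, and there are enough features, then no choice of $G$ and $r$ is defective. A feature may have any number of children.

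Garcia (2004) treats the graph without edges, for which the model is a secant variety of a Segre variety. From (Catalisano, Geramita and Gimigliano 2002) he obtains infinite families whose effective and standard dimensions agree. In these families $r$ is at most linear in the total number of states of the features. The edgeless case has been studied extensively since. Abo, Ottaviani and Peterson (2009) conjectured a classification of the defective cases, and Catalisano, Geramita and Gimigliano (2011) settled the case of binary features.

The closest general result is due to Blomenhofer and Casarotti (2023). They consider an irreducible invariant cone of dimension $D$ in an irreducible representation of dimension $N$, and prove nondefectivity for $r\le N/D-D$ and for $r\ge N/D+D$. Their theorem can be applied to decomposable models, where it leaves about $2D$ values of $r$ undecided. A general Bayesian network lacks the required symmetry, and Section 5.3 shows that the conclusion itself can fail.

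Several other works allow dependent features. Stanghellini and Vantaggi (2013) study undirected models with a binary hidden variable. Alexandr, Coons and Sturma (2024) compute the dimension of mixtures of two decomposable models, and reduce mixtures of clique stars to the edgeless case. Montúfar and Morton (2017) give coding-theoretic conditions for mixtures of interaction models. Gordon, Mazaheri, Rabani and Schulman (2023) identify mixtures of bounded-degree networks by reduction to the edgeless case. Our theorem covers every $r$, up to and beyond the point where the model becomes full-dimensional, and does not require decomposability.

The proof has three parts. First, we bound the number of parameters lost under a projection that respects cyclic relabeling of the states. Second, we combine this bound with the stationarity argument of Blomenhofer and Casarotti, which goes back to Ådlandsvik (1988) and Nenashev (2017). This determines the rank of a Jacobian when there is some room to spare. Third, we create that room by placing groups of four classes on curves of degree six, and recover the lost rank by a perturbation. Recovering conditions at first order is in the spirit of Alexander and Hirschowitz (1995). Our use of matroid intersection for sums of rank-one maps follows Lovász (1989).

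## 2 MODEL SELECTION

Penalized likelihood scores charge a model according to its dimension. For networks with hidden variables, Geiger, Heckerman and Meek (1996) proposed using the generic rank of the Jacobian of the map from parameters to observable probabilities. This rank is the effective dimension. It enters the Bayesian Information Criterion at regular points of the model, while singular points need further corrections (Rusakov and Geiger 2002).

The Jacobian has one row for each joint state of the features, so its size is exponential in their number. A search over graphs and numbers of classes calls for a new rank at each step. Kočka and Zhang (2002) therefore used upper bounds for latent class models. For the networks covered below, the simplest upper bound is exact.

## 3 ALGEBRAIC GEOMETRY OF AUGMENTED NETWORKS

Let $X_1,\dots,X_n$ be the features, where $X_i$ takes values in $\mathbb Z/r_i$ and $r_i\ge2$. For $K\subseteq[n]$ put
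$$\mathcal X_K=\prod_{i\in K}\mathbb Z/r_i,\qquad V_K=\mathbb C^{\mathcal X_K}=\bigotimes_{i\in K}V_i .$$
We omit the subscript when $K=[n]$, and set $N=|\mathcal X|$.

Let $G$ be a directed acyclic graph on $[n]$, numbered so that parents precede children. The *family* of $v$ is $\mathrm{fa}(v)=\mathrm{pa}(v)\cup\{v\}$. The graph is *perfect* if every family is a clique. Two nodes are *unrelated* if no family contains both, that is, if they are not adjacent in the moral graph.

The model $M(G,r)$ adds a hidden parent with $r$ states to all features. Its observable distributions are
$$P(x)=\sum_{h=1}^r\lambda_h\prod_{v=1}^n w_{h,v}(x_v\mid x_{\mathrm{pa}(v)}).$$
Within one class, the table of $v$ has $Q_v=|\mathcal X_{\mathrm{fa}(v)}|$ entries. Put
$$Q=\max_v Q_v,\qquad \Lambda=\max_i\sum_{v:\ i\in \mathrm{fa}(v)}Q_v,\qquad D=1+\sum_v\Big(1-\frac1{r_v}\Big)Q_v .$$
The standard dimension is $rD-1$ and the complete dimension is $N-1$. Note that $n<D\le nQ$ and $\sum_vQ_v\le2D$.

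Let $\Theta$ be the $D$-dimensional affine space of tuples $\theta=(\lambda,w_1,\dots,w_n)$, where $\lambda\in\mathbb C$ and the $w_v$ are complex tables with $\sum_{x_v}w_v(x_v\mid u)=1$ for all $u$. Define
$$\phi:\Theta\to V,\qquad \phi(\theta)=\lambda\prod_v w_v,\qquad T(\theta)=\operatorname{im}d\phi_\theta .$$
Positive parameters are Zariski dense in $\Theta$, so the effective dimension of $M(G,r)$ equals
$$\max_{\theta_1,\dots,\theta_r\in\Theta}\dim\big(T(\theta_1)+\dots+T(\theta_r)\big)-1. \tag{1}$$
This is the dimension of the $r$-th secant variety of the projective variety parametrized by $\phi$.

Call $\theta$ a *product parameter* if $\lambda\ne0$ and each $w_v(\cdot\mid u)$ is a vector $p_v$ that has no zero entry and does not depend on $u$. Let $\delta_i\subset V_i$ be the hyperplane of vectors with sum zero. Write $\delta_U=\bigotimes_{i\in U}\delta_i$ and $p_U=\bigotimes_{i\in U}p_i$. At a product parameter, the variations of $w_v$ span $\delta_v\otimes V_{\mathrm{pa}(v)}\otimes p_{[n]\setminus \mathrm{fa}(v)}$. Hence
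$$T(\theta)=\bigoplus_{U\in\mathcal U}\delta_U\otimes p_{[n]\setminus U},\qquad \mathcal U=\{\emptyset\}\cup\{U\neq\emptyset: U\subseteq \mathrm{fa}(\max U)\}. \tag{2}$$
The table $w_v$ accounts for the summands with $\max U=v$. In particular, $d\phi_\theta$ is injective at product parameters, and therefore at general parameters.

For $a\in\mathcal X$ and $f\in V$, put
$$\chi_a(x)=\prod_i e^{2\pi\sqrt{-1}\,a_ix_i/r_i},\qquad \hat f(a)=\sum_xf(x)\chi_a(x).$$
At the uniform distribution, (2) consists of the $f$ such that $\hat f(a)=0$ whenever $\operatorname{supp}a\notin\mathcal U$.

The group $\mathcal X$ acts on $V$ by translation and permutes the spaces $T(\theta)$. Its invariant subspaces are
$$L_A=\{f:\hat f(a)=0\text{ for all }a\in A\},\qquad A\subseteq\mathcal X .$$
For such a subspace $L$, let $\alpha(L)=\dim(T(\theta)\cap L)$ for general $\theta$. This is the number of parameters of one class that are lost modulo $L$.

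## 4 AUGMENTED NETWORKS AND EFFECTIVE DIMENSION

**Theorem 1.** *Suppose that one of the following holds.*

(a) *$n\ge Q^{15}$.*

(b) *$N\ge(5D)^4$, there are six pairwise unrelated nodes, and either $G$ is perfect or $D\ge2\Lambda\ln(2D)$.*

*Then for every $r\ge1$ the effective dimension of $M(G,r)$ is $\min\{rD,N\}-1$.*

If each feature has at most $d$ parents and $q$ states, then $Q\le q^{d+1}$. So for fixed $d$ and $q$, only finitely many graphs give a defective network.

**Corollary 2.** *Assume (a) or (b), and that no node of $G$ is adjacent to all the others. Then the parameters of $M(G,r)$ are generically identifiable, up to permuting the classes, for $r\le N/D-1$. They are not generically identifiable for $r>N/D$.*

Condition (a) implies the first two conditions in (b). Indeed, a family has at most $\log_2Q$ members, so the moral graph has average degree at most $Q^2-1$. By Turán's theorem there are at least $n/Q^2\ge6$ pairwise unrelated nodes. Also $N\ge2^n\ge n^8\ge(5nQ)^4\ge(5D)^4$. We use these two conditions freely below, together with their consequence $D\ge7$.

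### 4.1 INVARIANT SUBSPACES

If $\dim L<r\alpha(L)$, then $r$ tangent spaces cannot be independent. The next proposition excludes this obstruction, with a margin.

**Proposition 3.** *Suppose that $D\ge2\Lambda\ln(2D)$ or $n\ge Q^{15}$. If $L\ne V$ is translation invariant and $\alpha=\alpha(L)\ge1$, then*
$$\dim L\ \ge\ \Big(\alpha+\frac12\Big)\frac ND. \tag{3}$$

*Proof.* Write $L=L_A$ and $\rho=|A|/N>0$, so that $\dim L=(1-\rho)N$. Point masses lie in the image of $\phi$, so a general $\phi(\theta)$ has no zero Fourier coefficient. Since $\phi(\theta)\in T(\theta)$, we get $\alpha\le D-1$. This proves (3) when $\rho<1/(2D)$. From now on we assume
$$\ln(1/\rho)\le\ell:=\ln(2D).$$

**The case $D\ge2\Lambda\ell$.** For each $i$, take the group of invertible maps of $V_i^*$ that fix $\chi_0$ and are upper triangular in the basis $\chi_0,\dots,\chi_{r_i-1}$. The product of these groups preserves each $\delta_i$, so it takes a general space of the form (2) to another one.

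By Borel's fixed point theorem, the closure of the orbit of $L$ contains a fixed subspace. This subspace has the form $L_{A'}$, where $|A'|=|A|$ and $A'$ is closed under replacing a coordinate by $0$. By semicontinuity, $\alpha$ is at most the dimension of the intersection of $L_{A'}$ with the tangent space at the uniform distribution.

Let $\rho_vQ_v$ be the size of the projection of $A'$ to $\mathcal X_{\mathrm{fa}(v)}$. This is also the number of elements of $A'$ supported in $\mathrm{fa}(v)$. Therefore
$$\alpha\le\sum_vQ_v(1-\rho_v)\le\sum_vQ_v\ln(1/\rho_v)\le\Lambda\ln(1/\rho).$$
The last step is Shearer's lemma (Chung, Graham, Frankl and Shearer 1986): if a list of coordinate sets covers each coordinate at most $\Lambda$ times, then the product of the densities of the projections is at least $\rho^\Lambda$. Here $\mathrm{fa}(v)$ is listed $Q_v$ times.

The function $\ln(1/\rho)/(1-\rho)$ is decreasing, so it is at most $4\ell/3$. Hence $\alpha\le\frac23D(1-\rho)$, which gives (3).

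**The case $n\ge Q^{15}$.** Here a single feature may occur in nearly every table. When the projection loses information about such a feature, we recover it from the feature's children.

*Step 1: adding one node at a time.* Let $A_v$ be the projection of $A$ to $\mathcal X_{[v]}$, and put
$$B_v=\{b\in\mathcal X_{[v-1]}:(b,a)\in A_v\text{ for all }a\in\mathbb Z/r_v\}.$$
Call $v$ *good* if, for a general point $p'$ of the one-class model on $[v-1]$, the map
$$V_{\mathrm{pa}(v)}\to\mathbb C^{B_v},\qquad g\mapsto\widehat{gp'}\,\big|_{B_v}$$
is injective. Call $v$ *bad* otherwise. We claim that
$$\alpha\le Q\cdot\#\{\text{bad nodes}\}. \tag{4}$$

Consider the Jacobian of the Fourier coefficients indexed by $A_v$ in the one-class model on $[v]$. Let $\alpha_v$ be the generic, hence minimal, dimension of its kernel. Then $\alpha_0=0$ and $\alpha_n=\alpha$.

Take general parameters on $[v-1]$, and let every $w_v(\cdot\mid u)$ be the point mass at $0$. Suppose a variation changes $p'$ by $f$ and $w_v$ by $\dot w_v$. It changes the coefficient at $(b,a)$ by
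$$\hat f(b)+\widehat{g_ap'}(b),\qquad\text{where } g_a(u)=\sum_x\dot w_v(x\mid u)\chi_a(x)\ \text{ and }\ g_0=0.$$
The kernel vectors with $\dot w_v=0$ form a space of dimension $\alpha_{v-1}$. So $\alpha_v\le\alpha_{v-1}+Q$.

For any kernel vector, taking $a=0$ shows that $\hat f$ vanishes on $B_v$. Then every $\widehat{g_ap'}$ vanishes on $B_v$. If $v$ is good, this forces $\dot w_v=0$, and so $\alpha_v\le\alpha_{v-1}$. This proves (4).

*Step 2: a test for goodness.* Split $\mathrm{pa}(v)=P_0\sqcup P_1$. Suppose that for each $i\in P_1$ we have a set $C_i\subseteq[v-1]\setminus \mathrm{pa}(v)$ of $\lceil\log_2r_i\rceil$ children of $i$, and that these sets are disjoint. Let $C$ be their union. The *pattern* of $b\in\mathcal X_{[v-1]}$ consists of $b_{P_0}$ and the parities of the numbers $b_c\in\{0,\dots,r_c-1\}$ for $c\in C$. We claim that $v$ is good if every pattern occurs in $B_v$.

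It suffices to find one suitable $p'$. Let $\beta_c(x_i)$, for $c\in C_i$, be the binary digits of $x_i$. Give the nodes of $\mathrm{pa}(v)$ uniform tables. Give $c\in C_i$ the table whose Fourier coefficient at $a$ is $1$ for even $a$ and $\beta_c(x_i)$ for odd $a$. Give all other nodes the point mass at $0$. Then $\widehat{gp'}(b)$ is a nonzero constant times
$$\sum_{u\in\mathcal X_{\mathrm{pa}(v)}}g(u)\,\chi_{b_{\mathrm{pa}(v)}}(u)\prod_{c\in C,\ b_c\text{ odd}}\beta_c(u).$$

Let $g\ne0$. Among the $u^*\in\mathcal X_{P_1}$ with $g(\cdot,u^*)\ne0$, choose one for which $C^*=\{c:\beta_c(u^*)=1\}$ is maximal under inclusion. If $C^*$ is the set of $c\in C$ with $b_c$ odd, then only terms with $u_{P_1}=u^*$ survive. The sum is then a nonzero multiple of the Fourier coefficient of $g(\cdot,u^*)$ at $b_{P_0}$. This coefficient is nonzero for some $b_{P_0}$, which proves the claim.

*Step 3: we have $\dim L\ge N/Q$.* Since $\alpha\ge1$, some node $v$ is bad. By Step 2 with $P_1=\emptyset$, some value of $b_{\mathrm{pa}(v)}$ does not occur in $B_v$. Every $b$ with that value has an extension outside $A_v$. Hence $1-\rho\ge1/Q_v\ge1/Q$.

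*Step 4: we have $\alpha\le D/(2Q)$.* Let $\mathbf P$ be the uniform distribution on $A$. Its relative entropy with respect to the uniform distribution on $\mathcal X$ is $\ln(1/\rho)\le\ell$. Put $\eta=Q^{-3}$.

If $a\in A$ and $a_{[v-1]}\notin B_v$, then $a_v$ has at most $r_v-1$ possible values given $a_{[v-1]}$. The chain rule gives
$$\ell\ \ge\ \sum_v\mathbf P(a_{[v-1]}\notin B_v)\ln\frac{r_v}{r_v-1}\ \ge\ \frac1Q\sum_v\mathbf P(a_{[v-1]}\notin B_v).$$
So all but at most $Q^4\ell$ nodes satisfy
$$\mathbf P(a_{[v-1]}\notin B_v)\le\eta. \tag{5}$$

Call a set of at most $Q/2$ coordinates *biased* if some event depending only on them has uniform probability $y\ge8\eta$ and $\mathbf P$-probability $x\le\eta$. The marginal of $\mathbf P$ on a biased set has relative entropy at least
$$x\ln(x/y)+y-x\ge(7-\ln8)\eta>4\eta.$$
The relative entropies of marginals on disjoint sets add up to at most $\ell$. Let $Z$ be the union of a maximal collection of disjoint biased sets. Then $|Z|\le Q^4\ell/8$, and no set disjoint from $Z$ is biased.

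Suppose that $v$ satisfies (5), and that each parent of $v$ in $Z$ has at least $|Z|+Q$ children smaller than $v$. Take $P_1=\mathrm{pa}(v)\cap Z$. We have
$$|\mathrm{pa}(v)|\le\sum_{i\in \mathrm{pa}(v)}\lceil\log_2r_i\rceil\le|\mathcal X_{\mathrm{pa}(v)}|\le Q/2,$$
so the sets $C_i$ of Step 2 can be chosen greedily outside $Z$. Each pattern is then an event depending on at most $Q/2$ coordinates, all outside $Z$.

Each parity has uniform probability at least $1/3$, and $3^{\lceil\log_2r_i\rceil}\le r_i^3$. So each pattern has uniform probability at least $(Q/2)^{-3}=8\eta$, and hence $\mathbf P$-probability greater than $\eta$. By (5) it occurs in $B_v$. Thus $v$ is good.

It follows that the number of bad nodes is at most
$$Q^4\ell+|Z|(|Z|+Q)\le\tfrac1{16}Q^8\ell^2+\tfrac1{32}Q^8\ell^2=\tfrac3{32}Q^8\ell^2 .$$
Since $D\ge Q^{15}$ and $Q\ge2$, we have
$$D/\ell^2\ge Q^{15}/(16\ln Q)^2\ge\tfrac3{16}Q^{10}.$$
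Now (4) gives $\alpha\le D/(2Q)$. Together with Step 3, this yields $\dim L\ge2\alpha N/D$, and (3) follows. □

### 4.2 FOUR CLASSES ON A SEXTIC CURVE

Fix pairwise unrelated nodes $s_1<\dots<s_6$, and let $S$ be the set of them. Let $K$ be the union of all $U\subseteq[n]\setminus S$ such that $U\cup\{s_i\}\in\mathcal U$ for all six $i$. A nonempty such $U$ has $\max U<s_2$, since otherwise $s_1$ and $s_2$ would both lie in $\mathrm{fa}(\max U)$. Consequently
$$K\subseteq \mathrm{pa}(s_5)\cap \mathrm{pa}(s_6),\qquad\text{and so}\qquad 2|\mathcal X_K|\le D. \tag{6}$$
Put $R=[n]\setminus(S\cup K)$.

Choose general vectors $p_v\in V_v$ for $v\notin S$, and general vectors $o_i,d_i\in V_{s_i}$ for $1\le i\le6$. Set
$$q(t)=\bigotimes_{i=1}^6(o_i+td_i).$$
For $j=1,\dots,4$, let $\theta_j$ be the product parameter with $\phi(\theta_j)=p_K\otimes p_R\otimes q(j)$. We call $(\theta_1,\dots,\theta_4)$ a *quadruple*.

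Let $\bar d_i\in\delta_{s_i}$ be the vector congruent to $d_i$ modulo $o_i+d_i$. Regard the entrywise quotient $\tau_i=\bar d_i/(o_i+d_i)$ as a function of $x_{s_i}$. For $k\in\mathcal X_K$, let $\mathbf 1_k\in V_K$ be its indicator. For $i\in\{5,6\}$ define
$$z_i=q(1)\,\tau_i\sum_{l\ne i}\tau_l\ \in V_S,\qquad z_{k,i}=\mathbf 1_k\otimes p_R\otimes z_i\ \in V.$$
Finally, put
$$E=T(\theta_1)+\dots+T(\theta_4),\qquad E^+=E+\operatorname{span}\{z_{k,i}:k\in\mathcal X_K,\ i=5,6\}.$$

**Lemma 4.** *Let $J=(d\phi_{\theta_1},\dots,d\phi_{\theta_4})$ be the Jacobian of a general quadruple.*

(i) *The kernel of $J$ is identified with a subspace $F\subseteq V_K$ of dimension $e\ge1$. Thus $\dim E=4D-e$.*

(ii) *For each $(k,i)$ there is a perturbation of $\theta_1$ along which the derivative of $J$ sends $c\in F$ to $c(k)z_{k,i}$ modulo $E$.*

(iii) *$4D+1\le\dim E^+\le5D$.*

(iv) *Every translation invariant $L$ satisfies $\dim(E^+\cap L)\le128D\dim L/N$.*

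(v) *The spaces $E$ and $E^+$ depend equivariantly on the chosen vectors under translations. If $G$ is perfect, the same is true under $\prod_vGL(V_v)$.*

*Proof.* Let $Y_j\subseteq V_S$ be the tangent space to the Segre cone at $q(j)$. We first find the linear relations among $Y_1,\dots,Y_4$.

Choose a complement of $\langle o_i,d_i\rangle$ in each $V_{s_i}$. The part of $Y_j$ that involves the $i$-th complement is that complement tensored with a point of a rational normal quintic. Four such points are independent, so every relation lies in $\bigotimes_i\langle o_i,d_i\rangle$. The dual of this space consists of the multiaffine polynomials $h(t_1,\dots,t_6)$. On these, $Y_j$ gives the value and the partial derivatives at $(j,\dots,j)$.

Consider the polynomials $(t_i-t_l)g$, where $g$ is multiaffine in the other four variables. They vanish on the diagonal. Their gradients along the diagonal span the space
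$$\Big\{(g_1,\dots,g_6)\in\mathbb C[t]^6:\ \deg g_i\le4,\ \sum_ig_i=0\Big\}. \tag{7}$$
Testing a relation against these polynomials shows that, at each of the four points, it involves only the value of $h$ and its derivative along the diagonal. The restriction of $h$ to the diagonal is an arbitrary polynomial of degree at most six. By Hermite interpolation there is exactly one relation $y_1+\dots+y_4=0$ with $y_j\in Y_j$, up to scale, and it involves the derivative at $t=1$. We normalize it so that
$$y_1=q(1)\Big(\gamma+\sum_{l=1}^6\tau_l\Big),\qquad\gamma\in\mathbb C .$$

(i) A member of $\mathcal U$ contains at most one node of $S$. So (2) can be written
$$T(\theta_j)=\bigoplus_{U\subseteq[n]\setminus S}\delta_U\otimes p_{[n]\setminus(S\cup U)}\otimes Y_{U,j},$$
with $Y_{U,j}\subseteq Y_j$ and $Y_{\emptyset,j}=Y_j$. The relations split according to $U$. The vector $y_1$ lies in $Y_{U,1}$ only if $U\cup\{s_l\}\in\mathcal U$ for all $l$, and then $U\subseteq K$. Hence the relations are the tuples $(c\otimes p_R\otimes y_j)_{j}$, where $c$ ranges over a subspace $F\subseteq V_K$ containing $p_K$.

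(ii) Multiply the table of $s_i$ in $\theta_1$ by $1+\varepsilon\mathbf 1_k\tau_i$. By (6) and the choice of $\bar d_i$, the result is again a table. The first component of the relation $c$ is
$$\phi(\theta_1)\,\frac c{p_K}\Big(\gamma+\sum_l\tau_l\Big).$$
By (2), the part that comes from varying the table of $s_i$ is the term containing $\tau_i$. Since $\phi$ is linear in that table, the perturbation leaves this part unchanged and multiplies the rest by $1+\varepsilon\mathbf 1_k\tau_i$. The derivative in $\varepsilon$ is therefore
$$\gamma\,\phi(\theta_1)\frac c{p_K}\mathbf 1_k\tau_i\ +\ c(k)z_{k,i}.$$
The first term lies in $T(\theta_1)$, by (6).

(iii) Modulo $Y_1$, the vector $z_i$ is the functional $h\mapsto\frac d{dt}(\partial_ih)(t,\dots,t)\big|_{t=1}$. By (7), for each $\nu\in\mathbb C^6$ with sum zero, some $h$ vanishes on the diagonal and has gradient $\nu\prod_{j=1}^4(t-j)$ there. This $h$ annihilates every $Y_j$ and takes the value $-6\nu_i$ on $z_i$. So $z_5$ and $z_6$ are independent modulo $\sum_jY_j$. The $z_{k,i}$ are then independent modulo $E$, and
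$$\dim E^+=4D-e+2|\mathcal X_K|.$$
Now use $1\le e\le|\mathcal X_K|$ and (6).

(iv) The space $E^+$ is contained in
$$\sum_v\ V_{\mathrm{fa}(v)}\otimes p_{[n]\setminus(S\cup \mathrm{fa}(v))}\otimes\bigotimes_{s_i\notin \mathrm{fa}(v)}\langle o_i,d_i\rangle .$$
This is a general $\prod_vGL(V_v)$-translate of a coordinate subspace $\mathbb C^\Omega$, where $\Omega\subseteq\mathcal X$ and $|\Omega|\le64\sum_vQ_v\le128D$. By semicontinuity it suffices to bound $\dim(\mathbb C^\Omega\cap L)$.

We argue as in the uncertainty principle of Donoho and Stark (1989). Let $\Pi_\Omega$ and $\Pi_L$ be the orthogonal projections onto these two spaces. The matrix $\Pi_L$ commutes with translations, so its diagonal is constant. Hence
$$\dim(\mathbb C^\Omega\cap L)\le\operatorname{tr}(\Pi_\Omega\Pi_L\Pi_\Omega)=|\Omega|\dim L/N .$$

(v) The whole construction commutes with translations. If $G$ is perfect, then $\mathcal U$ is the set of cliques, and (2) becomes $\sum_vV_{\mathrm{fa}(v)}\otimes p_{[n]\setminus \mathrm{fa}(v)}$. This expression is equivariant under $\prod_vGL(V_v)$, and so is $E$.

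In this case each $K\cup\{s_l\}$ is a clique, so $V_K\otimes p_R\otimes Y_1\subseteq E$. Replacing every $\bar d_l$ by $d_l$ changes $z_i$ by an element of $Y_1$, and hence does not change $E^+$. With this replacement, the definition of $E^+$ is also equivariant. □

### 4.3 THE DIMENSION FORMULA

We need a version, for two varieties of subspaces, of the stationarity lemma in (Blomenhofer and Casarotti 2023, Lemma 3.2). The proof follows theirs.

**Lemma 5.** *Let $\mathcal F_1$ and $\mathcal F_2$ be irreducible varieties of subspaces of $V$, whose members have dimensions $u_1$ and $u_2$. Suppose both are preserved by a group $\Gamma\subseteq GL(V)$. Given $t_1,t_2\ge0$, there are an integer $0\le j\le u_1+u_2$ and a $\Gamma$-invariant subspace $L$ with the following property. The sum of $t_1+j$ general members of $\mathcal F_1$ and $t_2+j$ general members of $\mathcal F_2$ has dimension*
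$$\dim L+\sum_{i=1}^2(t_i+j)\big(u_i-\alpha_i(L)\big),$$
*where $\alpha_i(L)$ is the dimension of the intersection of $L$ with a general member of $\mathcal F_i$.*

*Proof.* Let $\Sigma_j$ denote such a sum, and let $W_i\in\mathcal F_i$ be further general members. The two numbers $\dim(\Sigma_j\cap W_i)$ are nondecreasing in $j$, and their sum is at most $u_1+u_2$. So for some $j\le u_1+u_2$, neither changes from $j$ to $j+1$. Fix this $j$.

Adding one general summand of either kind to $\Sigma_j$ does not change $\Sigma_j\cap W_i$. Hence neither does exchanging a summand for a new general one of the same kind. After exchanging all summands, we see that $\Sigma_j\cap W_i$ lies in a general sum of this type. It therefore lies in every such sum of maximal dimension.

Let $L$ be the intersection of all these sums of maximal dimension. Then $L$ is $\Gamma$-invariant, $L\subseteq\Sigma_j$, and $\Sigma_j\cap W_i=L\cap W_i$. Apply the last equality to one summand of $\Sigma_j$ and to the sum in which that summand has been exchanged. It shows that the summands of $\Sigma_j$ are independent modulo $L$. □

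We also use the matroid intersection theorem.

**Edmonds 1970.** *Let two matroids on a finite set $I$ have rank functions $\mathrm{rk}_1$ and $\mathrm{rk}_2$. The largest size of a common independent set is*
$$\min_{I'\subseteq I}\big(\mathrm{rk}_1(I')+\mathrm{rk}_2(I\setminus I')\big).$$

*Proof of Theorem 1.* Independence of tangent spaces persists when $r$ decreases, and spanning persists when $r$ increases. By (1), it suffices to find a Jacobian of rank $\min\{rD,N\}$ for $r=\lfloor N/D\rfloor$ and for $r=\lceil N/D\rceil$. Fix one of these values, so that $|rD-N|<D$.

Let $\mathcal F_2$ be the closure of the set of spaces $E$, or of the set of spaces $E^+$, for general quadruples. If $G$ is not perfect, let $\mathcal F_1$ be the closure of the set of general spaces $T(\theta)$, and let $\Gamma$ be the translation group. If $G$ is perfect, define $\mathcal F_1$ using only product parameters, and let $\Gamma=\prod_vGL(V_v)$. By Lemma 4(v) and its proof, $\Gamma$ preserves both varieties.

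*Step 1: the sum in Lemma 5 is direct or equals $V$.* We prove this whenever $t_1+j\le N/D$ and $t_2+j\le32D^2$. It suffices to show that every $\Gamma$-invariant $L\ne V$ satisfies
$$\dim L\ge\frac ND\,\alpha_1(L)+32D^2\alpha_2(L).$$
If $G$ is perfect, then $L=0$ and this is clear. Otherwise there are two cases.

If $\alpha_1(L)\ge1$, we use Proposition 3 together with
$$32D^2\alpha_2(L)\le160D^3\le N/(2D).$$
If $\alpha_1(L)=0$, then Lemma 4(iv) and $N\ge625D^4\ge4096D^3$ give
$$32D^2\alpha_2(L)\le4096D^3\dim L/N\le\dim L .$$

*Step 2: a special configuration.* Put $m=31D^2$. Take $m$ general quadruples, and $r-4m$ further classes whose tangent spaces are general in $\mathcal F_1$. Let $\Sigma$ be the sum of these tangent spaces and the $m$ spaces $E$. It is the image of the Jacobian of all $r$ classes. Define $\Sigma^+$ in the same way, with $E^+$ in place of $E$.

Apply Lemma 5 to $E$, with $(t_1,t_2)=(r-4m,m)$. Here $j\le5D$, so Step 1 applies. The dimensions of the summands add up to at most
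$$(r-4m+5D)D+(m+5D)(4D-1)=rD-6D^2-5D<N .$$
So that sum is direct, and therefore $\Sigma$ is direct. In particular $\dim\Sigma=rD-me$, and the kernel of the Jacobian is $F_1\oplus\dots\oplus F_m$, with one summand for each quadruple.

Next apply Lemma 5 to $E^+$, with $(t_1,t_2)=(r-4m-6D,\ m-6D)$. Both entries are nonnegative and $j\le6D$, so Step 1 applies again. The dimensions of the summands add up to at least
$$(r-4m-6D)D+(m-6D)(4D+1)=rD+D^2-6D\ge N .$$
So that sum equals $V$, and therefore $\Sigma^+=V$.

*Step 3: choosing a perturbation.* Let $I=[m]\times\mathcal X_K\times\{5,6\}$. To an index $(\mu,k,i)$ attach two objects:

- the functional $(c_1,\dots,c_m)\mapsto c_\mu(k)$ on the kernel of the Jacobian;
- the class $\bar z_{\mu,k,i}\in V/\Sigma$ of the vector $z_{k,i}$ of the $\mu$-th quadruple.

These define two matroids on $I$. The first has rank $me$. The second has rank $N-\dim\Sigma$, because $\Sigma^+=V$.

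The function $I'\mapsto\mathrm{rk}_1(I')+\mathrm{rk}_2(I\setminus I')$ is submodular, so it has a unique largest minimizer $I^*$. Permuting the quadruples, or translating all the data by an element of $\mathcal X_K$, takes a general configuration to another one. Hence both rank functions, and therefore $I^*$, are invariant under a group that is transitive on the pairs $(\mu,k)$.

The indices $(\mu,k,5)$ and $(\mu,k,6)$ carry the same functional, so by maximality $I^*$ contains both or neither. Thus $I^*$ is $\emptyset$ or $I$. Edmonds' theorem now gives a common independent set $I_0$ with
$$|I_0|=\min\{me,\ N-\dim\Sigma\}.$$

Apply all the perturbations of Lemma 4(ii) indexed by $I_0$, with a common $\varepsilon$. The derivative of the Jacobian at $\varepsilon=0$ induces the map
$$F_1\oplus\dots\oplus F_m\to V/\Sigma,\qquad c\mapsto\sum_{(\mu,k,i)\in I_0}c_\mu(k)\,\bar z_{\mu,k,i}.$$
This map has rank $|I_0|$, since both the functionals and the vectors are independent.

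Choose a basis of the parameter directions that contains a basis of the kernel. Divide the corresponding kernel columns of the perturbed Jacobian by $\varepsilon$, and let $\varepsilon\to0$. The limit has rank $\dim\Sigma+|I_0|$. So for small $\varepsilon\ne0$, the perturbed Jacobian has rank at least
$$\dim\Sigma+|I_0|=\min\{rD,N\}.\qquad\square$$

### 4.4 IDENTIFIABILITY

A projective variety is *$r$-identifiable* if a general point of its $r$-th secant variety lies on a unique $(r-1)$-plane spanned by $r$ points of the variety.

**Massarenti and Mella 2024, Theorem 1.5.** *Let $Y\subset\mathbb P^{N-1}$ be irreducible and nondegenerate, of dimension $D-1$. Suppose that $(r+1)D\le N$, that the Gauss map of $Y$ is generically finite, and that the $(r+1)$-st secant variety has dimension $(r+1)D-1$. Then $Y$ is $r$-identifiable.*

*Proof of Corollary 2.* The negative statement follows by counting parameters. For the positive one, let $Y$ be the projective variety parametrized by $\phi$. It contains all point masses, so it is nondegenerate. We check that the differential of its Gauss map is injective at the uniform distribution.

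Let $\dot\theta$ be a variation that is not a pure rescaling. Put $f_0=\dot\lambda/\lambda$ and $f_i=\dot w_i/w_i$. Each $f_i$ with $i\ge1$ is a combination of characters whose support contains $i$ and lies in $\mathrm{fa}(i)$. Let $v\ge1$ be the largest index with $f_v\ne0$, and choose $u\ne v$ not adjacent to $v$.

As a second variation, multiply $w_u$ by $1+\varepsilon\chi_1(x_u)$. The mixed second derivative of $\phi$ is a nonzero constant times
$$\chi_1(x_u)\sum_{i\ne u}f_i .$$
The characters in this expression that involve $x_v$ come only from $\chi_1(x_u)f_v$. Their supports contain $u$ and $v$ and have maximum $\max\{u,v\}$, so they are not in $\mathcal U$. The second derivative therefore lies outside the tangent space, as required.

By Theorem 1 and the theorem just quoted, $Y$ is $r$-identifiable. By the trisecant lemma, the span of $r$ general points of $Y$ meets $Y$ only in those points. So the weighted class distributions are determined up to order. A positive class distribution determines its tables by conditioning. □

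## 5 EXAMPLES

All features in this section are binary.

### 5.1 A NETWORK WITH A PERFECT GRAPH

Let $G$ be a tree directed away from a root. It is perfect and $D=2n$. Condition (b) holds for all $n\ge34$. Whatever the shape of the tree, the effective dimension is then
$$\min\{2rn,\,2^n\}-1 .$$
The model has positive volume in the simplex exactly when $r\ge2^{n-1}/n$.

The in-degree may also grow linearly with $n$. An inhomogeneous Markov chain of order $d$ has a perfect graph and $D=(n-d+1)2^d$. Condition (b) holds whenever $n\ge200$ and $d\le(n-6)/5$.

### 5.2 A NETWORK ON A GRID

Let $G$ be the $k\times k$ grid with edges pointing right and down. This graph is not perfect. We have $\Lambda\le24$ and $D=4k^2-4k+2$, and condition (b) holds for $k\ge10$. The effective dimension is then
$$\min\{r(4k^2-4k+2),\,2^{k^2}\}-1 .$$
The parameters are generically identifiable for all $r\le2^{k^2}/D-1$.

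### 5.3 A DEFECTIVE NETWORK

Let $n=2^{d-1}$ with $d\ge7$. Give the last node $d$ parents, and include no other edges. Then $Q=4n$, $\Lambda=4n+2$ and $D=3n$. There are six pairwise unrelated nodes, and $N\ge(5D)^4$.

Summing out $X_n$ is a linear map with kernel of dimension $N/2$, and it leaves $n$ parameters per class. So the Jacobian has rank at most $rn+N/2$. This is less than $\min\{rD,N\}$ whenever
$$\frac N{4n}<r<\frac N{2n}.$$

Thus the exponent in (a) cannot be lowered below $1$, and the last inequality in (b) cannot be weakened to $D\ge2\Lambda/3$. We do not know the best exponent in (a), and we have made no attempt to optimize the constants.
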